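# Learning Additive Spline Models on Unknown Groups of Arbitrarily Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured additive index models write the response as a sum of spline transfer functions, each applied to a weighted average of its own group of inputs. Such models are fitted by nonconvex heuristics, and efficient algorithms for related models need strong assumptions on the inputs. In this paper, we prove that these models can be learned in polynomial time as soon as the groups are independent of one another. The groups, weights, knots and transfer functions are all unknown, the number of groups is unbounded, and the distribution inside each group is arbitrary. For splines of fixed size $d$ on $p$ inputs, the sample size grows like $\log p$ and the running time like $p^{O(d)}$. Both are polynomial in the number of groups and the inverse accuracy. An exponent linear in $d$ is necessary for statistical query algorithms, and independence between groups cannot be dropped. The algorithm need not find the true groups, which may be invisible to every low-order statistic. Instead, we use the algebraic equation of a spline to show that any dependence the algorithm misses is irrelevant for prediction. For independent inputs, the same algorithm learns arbitrary Lipschitz convex and sigmoidal transfer functions.

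**Index Terms**—Additive index models, splines, variable partitions, cumulants, multicalibration, computational complexity.

## 1 INTRODUCTION

Regression problems with many inputs often involve a smaller number of causes. Each cause is measured by several strongly dependent variables, such as the temperatures at neighboring weather stations. A useful model has to find out which inputs belong together, how to combine them, and how each combination acts on the response.

Fawzi et al. (2016) formalize this task as *Structured Dimensionality Reduction for Additive Models* (SDRAM). Their regression function is $\mu+\sum_j f_j(\mathbf v_j^T\mathbf x)$, where the $f_j$ are splines and the $\mathbf v_j$ are convex weights with disjoint supports. They prove identifiability, and they fit the model by alternating least squares with a mixed-integer program. This leaves open whether any efficient method is guaranteed to learn the model, in particular from dependent inputs.

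Existing guarantees cover other situations. A single monotone index can be learned under any bounded input distribution (Kalai and Sastry, 2009; Kakade et al., 2011). Groupwise index models have been studied when the groups are given (Wang et al., 2015). Efficient algorithms for sums of many ridge functions typically use a known density (Janzamin et al., 2015) or Gaussian inputs (Oko et al., 2024; Diakonikolas et al., 2026; Zheng, 2026). Distribution-free methods based on polynomial approximation take time exponential in the inverse accuracy once the transfer function has a kink (Goel et al., 2017). Unknown variable partitions can be learned when the function may be queried (Bogdanov and Wang, 2020). Perceptron networks with disjoint supports can be learned with queries (Hancock et al., 1994), and some of them from uniform examples (Golea et al., 1992). To our knowledge, no polynomial-time guarantee was available for unknown groups with unrestricted distributions, even for hinge transfer functions.

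In this paper, we give such a guarantee for all splines of fixed size. Several of our tools are known. Cumulants detect independent subspaces (Cardoso, 1998) and yield an integration-by-parts expansion (Barbour, 1986). Our subroutine for one block of inputs is a form of multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2021), related to regression by branching programs (Kalai, 2004). Multiplying the equations of the pieces of a model comes from Vidal et al. (2005). The main new ingredient is Proposition 4.1. It shows that a spline of a weighted sum which *appears* additive over some blocks really is nearly additive, even if the blocks are dependent in ways that cannot be detected.

In Sec. 2 we state the model and the results. Sec. 3 presents the algorithm, and Sec. 4 explains why it works. Sec. 5 concludes. The remaining proofs are in the appendices.

## 2 MODEL FORMULATION

### 2.1 Preliminaries

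We write $[p]=\{1,\dots,p\}$, $\mathbf x|_A$ for the coordinates of $\mathbf x$ in $A$, and $\mathbf x^\alpha$ for a monomial. A function has *at most $d$ sign changes* if it does not take nonzero values of alternating sign at $d+2$ increasing points.

We denote joint cumulants by $\kappa$, and $Z[a]$ stands for $a$ copies of the argument $Z$. Cumulants are multilinear, and they vanish when the arguments split into two nonempty independent families. They satisfy

$$\mathbb E\prod_{i\in[n]}Z_i=\sum_{\pi}\prod_{S\in\pi}\kappa(Z_i:i\in S),\tag{1}$$

where $\pi$ ranges over the partitions of $[n]$. Conversely, $\kappa(Z_1,\dots,Z_n)$ is a fixed linear combination of the products $\prod_{S\in\pi}\mathbb E\prod_{i\in S}Z_i$ (McCullagh, 1987).

### 2.2 Additive index models on independent groups

We observe independent copies of $(\mathbf x,y)$, where $\mathbf x\in[-1,1]^p$ and

$$y=\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)+\xi.\tag{2}$$

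Let $L\ge1$ and $|\mu|\le L$. We make the following assumptions.

**(A1) Groups.** There is an unknown partition $G_1,\dots,G_r$ of $[p]$ such that the vectors $\mathbf x|_{G_j}$ are independent.

**(A2) Weights.** $\operatorname{supp}(\mathbf v_j)\subseteq G_j$ and $\|\mathbf v_j\|_1\le1$.

**(A3) Splines.** Each $f_j$ is continuous on $[-1,1]$ and has at most $k$ polynomial pieces of degree at most $e\ge1$. The absolute coefficients of each piece sum to at most $L$. We set $d=ke$.

**(A4) Noise.** $\xi$ is independent of $\mathbf x$, with $\mathbb E\xi=0$ and $\mathbb E\xi^{10d}\le L^{10d}$.

### 2.3 Practical considerations

*Distribution within a group.* Nothing is assumed about the law of $\mathbf x|_{G_j}$. It may be discrete, collinear or multimodal, and the group may contain irrelevant inputs that depend on the relevant ones.

*Weights and transfer functions.* The convex weights of SDRAM satisfy (A2), and signed weights are also allowed. No lower bound is imposed on the weights, slopes or curvatures. Any number of transfer functions may be linear. The knots and the noise distribution are unknown.

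### 2.4 Model learnability

**Definition 2.1.** *A class of models (2) is* efficiently learnable *if an algorithm, given $r,d,L$ and $\varepsilon,\delta\in(0,1/2)$, uses*

$$n=(rL/\varepsilon)^{C}\log(p/\delta)$$

*samples and time $p^{O(d)}n^{O(1)}$, where $C$ depends only on $d$. It returns a partition $\mathcal A$ of $[p]$ and a function $\hat g=\hat\mu+\sum_{A\in\mathcal A}\hat g_A(\mathbf x|_A)$ such that, with probability at least $1-\delta$,*

1. *every $A\in\mathcal A$ is contained in one group $G_j$;*
2. *$\mathbb E\big(\hat g(\mathbf x)-\mathbb E[y|\mathbf x]\big)^2\le\varepsilon$.*

By independence, these two properties imply that the effect of each group is recovered:

$$\sum_j\operatorname{Var}\Big(f_j(\mathbf v_j^T\mathbf x)-\sum_{A\subseteq G_j}\hat g_A\Big)\le\varepsilon.$$

The following is our main result.

**Theorem 2.2.** *The models satisfying (A1)–(A4) are efficiently learnable.*

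For independent inputs, splines can be replaced by nonparametric shape classes.

**Theorem 2.3.** *Suppose that $x_1,\dots,x_p$ are independent, with arbitrary distributions. Then Theorem 2.2 remains true if (A3) is replaced by the following condition. Each $f_j$ is $L$-Lipschitz and bounded by $L$, and all the functions*

$$f_j(u)-c\qquad\text{and}\qquad f_j(u+a+b)-f_j(u+a)-f_j(u+b)+f_j(u)$$

*have at most $d$ sign changes in $u$. The sign condition holds with $d=2$ for all convex or concave functions, and for all monotone functions with $|f_j'|$ unimodal.*

Our algorithm uses the data only through estimates of bounded expectations, so it is a statistical query algorithm (Kearns, 1998). In that model the assumptions are needed in the following sense.

**Proposition 2.4.** *Consider statistical query algorithms of tolerance $\tau$ that achieve property 2 with probability $1/2$. Even without noise and with convex weights, they need the following numbers of queries.*

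1. *$\Omega\big(\tau^2\binom pd\big)$ under (A1)–(A4), with $r=1$, $\varepsilon=1/4$ and $L$ depending only on $d$.*
2. *$\tau^22^{\Omega(p)}$ if the bound on the number of pieces is replaced by monotonicity, with $r=2$, independent inputs, $L=O(1)$ and $\varepsilon=1/(16p^2)$.*
3. *$\tau^22^{\Omega(\sqrt p)}$ if the groups may be dependent, with $d=2$, $r,L=O(\sqrt p)$ and $\varepsilon=1/4$.*

Theorem 2.2 and Proposition 2.4 are proved in Appendix A, and Theorem 2.3 in Appendix B.

## 3 LEARNING ALGORITHM

The algorithm maintains a partition of the inputs into *blocks*. It alternates between fitting each block and merging blocks.

Put $D=5d$ and divide $y$ by $(r+2)L$. From now on, $|f_j|\le1$, each $f_j$ is $d$-Lipschitz, and $\mathbb E[y^{2a}|\mathbf x]\le1$ for $a\le D$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$, except in exponents, where the constants are absolute. We use the tolerances

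$$\theta_0=\frac{c_d\,\varepsilon}{r^2L},\qquad\theta_{i+1}=\theta_i^{100d^2}\quad(0\le i\le4),$$

where $c_d>0$ is sufficiently small.

### 3.1 Fitting a block

For a block $A$, we construct a function $\mathbf q_A=(q_{A,1},\dots,q_{A,D})$ of $\mathbf x|_A$ that predicts $y,y^2,\dots,y^D$. Its coordinates lie on a grid of mesh $\theta_4^2/32$ in $[-1,1]$. Its level sets are called *cells*, and there are $N\lesssim\theta_4^{-2D}$ of them.

Start from a constant. For every $a\in[D]$ and every monomial on $A$ of degree at most $D$, including $1$, estimate

$$\sum_{\mathbf c}\Big|\mathbb E\big[\mathbb 1\{\mathbf q_A=\mathbf c\}(y^a-c_a)\mathbf x^\alpha\big]\Big|.\tag{3}$$

If an estimate exceeds $\theta_4$, add $\pm(\theta_4/2)\mathbf x^\alpha$ to $q_{A,a}$ on each cell, using the estimated sign of that cell's term. Clip to $[-1,1]$, round to the grid, and repeat.

### 3.2 Merging blocks

Divide $[-1,1]$ into $O(1/\theta_4)$ *bins* of length at most $\theta_4$. A *probe* on $A$ is a monomial on $A$ multiplied by one of three factors: $1$, the indicator of a cell of $A$, or the indicator that one input of $A$ lies in a given bin. Bins are needed only for Theorem 2.3.

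A *crossing cumulant* is a number

$$\kappa(y[a],\phi_1,\dots,\phi_m),\qquad a\ge0,\quad a+m\le D,\tag{4}$$

where the probes involve at least two blocks and their monomials have total degree at most $D$.

**Algorithm 1.**

1. Start with singleton blocks.
2. Repeat the following steps until no merge occurs.
   - 2.1 Fit $\mathbf q_A$ for every block $A$.
   - 2.2 If an estimated crossing cumulant exceeds $\theta_5$ in absolute value, merge the blocks it involves.
3. Regress $y$ on the features $1$, $x_i$ and $q_{A,1}$ by least squares, with the $\ell_1$ norm of the coefficients bounded by $\theta_1^{-2}$.

**Proposition 3.1.** *With the resources of Definition 2.1, and with probability at least $1-\delta$, Step 2 ends with the following properties.*

1. *Every block lies in one group.*
2. *Every sum (3) is at most $2\theta_4$.*
3. *Every crossing cumulant is at most $2\theta_5$ in absolute value.*

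*Proof.* Suppose first that every moment used is estimated within $\theta_5^2$. In an update, the signed monomial has inner product at least $\theta_4/2$ with $y^a-q_{A,a}$. The update therefore lowers $\mathbb E(\mathbb E[y^a|\mathbf x]-q_{A,a})^2$ by at least $\theta_4^2/4$. Clipping does not raise this quantity, and rounding raises it by at most $\theta_4^2/8$. Each fit thus ends after $O(\theta_4^{-2})$ updates.

Now insert (2) into (4) and expand by multilinearity. If the probes involve two different groups, every term vanishes by independence. So all merges stay inside groups, and there are fewer than $p$ of them. Properties 2 and 3 follow from the stopping rules.

It remains to justify the estimates. Clipping $y^a$ at $\pm\theta_5^{-3}$ changes each moment by at most $\theta_5^3$. A function produced by $O(\theta_4^{-2})$ updates is described by $O(\theta_4^{-2}(N+\log p))$ bits. Hoeffding's inequality and a union bound over all such descriptions make all the estimates accurate at once, from one sample of size $\theta_5^{-O(1)}\log(p/\delta)$. Each round examines $p^{O(d)}\theta_5^{-O(1)}$ moments. □

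The same expansion shows that, for one or more probes inside $G_j$,

$$\kappa(y[a],\phi_1,\dots,\phi_m)=\kappa\big(f_j(\mathbf v_j^T\mathbf x)[a],\phi_1,\dots,\phi_m\big).\tag{5}$$

Cumulants therefore give access to the powers of a single summand, although neither that summand nor its group is known.

## 4 STRUCTURE OF THE FINAL BLOCKS

When Step 2 ends, a true group may still be split into many blocks, and these blocks need not be independent. For example, a parity constraint on many inputs affects no low-order moment. The next result shows that this does not harm prediction.

For a block $A\subseteq G_j$, let

$$s_A=\sum_{i\in A}v_{ji}x_i,\qquad h_A=\mathbb E[y|\mathbf q_A]-\mathbb Ey.$$

**Proposition 4.1.** *Assume (A1)–(A4) and the conclusions of Proposition 3.1. For each $j$, there are a set $T$ of fewer than $3d$ blocks in $G_j$ and a number $|\lambda|\le1/\theta_1$ such that*

$$\operatorname{Var}\Big(f_j(\mathbf v_j^T\mathbf x)-\sum_{A\in T}h_A-\lambda\sum_{A\subseteq G_j,\ A\notin T}s_A\Big)\le\theta_0^2.$$

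Thus all but a bounded number of blocks act linearly and with a common slope, and the others act through the functions already fitted.

The proof uses the fact that the pair $(g,s)=(f_j(\mathbf v_j^T\mathbf x),\mathbf v_j^T\mathbf x)$ satisfies a polynomial equation $\Phi(g,s)=0$. When crossing cumulants vanish, multiplying by probes from distinct blocks acts on $\Phi$, in expectation, like differentiation. If many blocks moved $(g,s)$ in different directions, all derivatives of $\Phi$ would have mean zero. This is impossible because one of them is a nonzero constant, and so we obtain the common slope.

The same equation then shows that either the slope can be taken to be zero, or $\sum_{A\in T}s_A$ is concentrated near $d$ points on most cells. In both cases, a nonzero residual would correlate with a polynomial of low degree. Step 2 has excluded such correlations.

## 5 CONCLUSION

We showed that additive spline models on unknown independent groups can be learned in polynomial time from a number of samples logarithmic in the dimension, whatever the distribution inside the groups. The exponent of $p$ is optimal up to a constant factor for statistical query algorithms.

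The result has limits. The exponent $C$ is large, so we obtain neither a minimax rate nor a practical procedure. The estimator recovers the effect of each group but does not return $\mathbf v_j$, which need not be identifiable under our assumptions. Finally, each independent group carries one derived covariate. Appendix A.4 shows that allowing three would include learning an intersection of two halfspaces with a margin under an arbitrary distribution. We leave the case of two open.

## APPENDIX A: PROOF OF THEOREM 2.2

### A.1 Preliminary results

The first lemma is a quantitative form of the classical sign-change argument.

**Lemma A.1.** *Let $u$ be defined on a subinterval of $[-1,1]$. Suppose that it is $\Lambda$-Lipschitz, is bounded by $\Lambda$, and has at most $d$ sign changes. Then there is a polynomial $P$ of degree at most $d$, with coefficients $O(1)$, such that $uP\ge\Lambda^{-d}|u|^{d+1}$.*

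*Proof.* Choose a zero $z_i$ of $u$ at each sign change. Let $P(t)=\pm\prod_i(t-z_i)$, with the sign that makes $uP\ge0$. Each factor satisfies $|t-z_i|\ge|u(t)|/\Lambda$, and $|u(t)|/\Lambda\le1$. □

Under (A3), the difference between $f_j$ and any affine function has at most $ke=d$ sign changes.

For a bounded random vector $\mathbf Z=(Z_1,Z_2)$ and a bounded random variable $\phi$, define an operator on polynomials by

$$\mathcal D_\phi=\sum_{a,b\ge0}\frac{\kappa(\phi,Z_1[a],Z_2[b])}{a!\,b!}\,\partial_1^a\partial_2^b.$$

Its constant term is $\mathbb E\phi$, and its first-order coefficients are $\operatorname{Cov}(\phi,Z_i)$.

**Lemma A.2.** *For a monomial $\Psi$, the difference*

$$\mathbb E[\Psi(\mathbf Z)\phi_1\cdots\phi_m]-\mathbb E[(\mathcal D_{\phi_1}\cdots\mathcal D_{\phi_m}\Psi)(\mathbf Z)]$$

*is the sum of those terms of (1) in which one cumulant contains at least two of the $\phi_i$.*

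*Proof.* Apply (1) to the $\phi_i$ and the factors of $\Psi$. In a partition that keeps the $\phi_i$ apart, each $\phi_i$ is joined by some number $a$ of factors $Z_1$ and some number $b$ of factors $Z_2$. The operator $\partial_1^a\partial_2^b/(a!b!)$ counts these choices and removes the chosen factors. Summing over the partitions of the remaining factors gives their expectation. □

From now on, fix a group. Write $f=f_j$, $s=\mathbf v_j^T\mathbf x$ and $g=f(s)$, and consider only blocks inside this group. By independence, $h_A=\mathbb E[g|\mathbf q_A]-\mathbb Eg$.

We will bound the errors in Lemma A.2 as follows. By (5), a crossing cumulant with $g$ in place of $y$ is at most $2\theta_5$. Expanding $s$, or a partial sum of it, into inputs costs no factor because $\|\mathbf v_j\|_1\le1$. Summing over the cells of at most $4d$ blocks costs a factor $N^{4d}$, and

$$N^{4d}\theta_5\le\theta_4.\tag{6}$$

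Let $T$ be a set of fewer than $3d$ blocks, and put

$$\sigma=\sum_{A\in T}s_A,\qquad t=s-\sigma.$$

A *joint cell* $c=(c_A)_{A\in T}$ specifies one cell of each block in $T$. Let $\mathbb 1_c$ be its indicator, and let $\pi_c=\prod_{A\in T}\mathbb P(c_A)$.

**Lemma A.3.** *Let $\Psi=\Psi(g,t)$ be a monomial of degree at most $2d$, and let $b\le2d$. Then*

$$\sum_c\big|\mathbb E[\mathbb 1_c\sigma^b\Psi]-\mathbb E[\sigma^b|c]\,\mathbb E[\mathbb 1_c\Psi]\big|\lesssim\theta_4.\tag{7}$$

*If $\Psi$ has degree at most one in $g$, then also*

$$\sum_c\Big|\mathbb E[\mathbb 1_c\Psi]-\pi_c\,\mathbb E\Big[\Psi+\sum_{A\in T}h_A(c_A)\,\partial_g\Psi\Big]\Big|\lesssim\theta_4.\tag{8}$$

*Proof.* Expand $\sigma^b$ into monomials $\prod_{A\in T}\mathbf x^{\alpha_A}$, whose absolute coefficients sum to at most one. Apply Lemma A.2 with $\mathbf Z=(g,t)$ and $\phi_A=\mathbb 1_{c_A}\mathbf x^{\alpha_A}$. A cumulant that contains two of these probes, or one of them together with $t$, expands into crossing cumulants. So, up to a total error $O(\theta_4)$ over all $c$,

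$$\mathbb E\Big[\Psi\prod_A\phi_A\Big]=\mathbb E\Big[\prod_A\mathcal D'_{\phi_A}\Psi\Big],\qquad\mathcal D'_\phi=\sum_{a\le2d}\frac{\kappa(\phi,g[a])}{a!}\partial_g^a.\tag{9}$$

Since $\mathcal D'_{\mathbb 1_{c_A}}=\mathbb P(c_A)(1+h_A(c_A)\partial_g+\cdots)$, the case $b=0$ gives (8).

Let $m_A=\mathbb E[\mathbf x^{\alpha_A}|c_A]$ and $\psi_A=\phi_A-m_A\mathbb 1_{c_A}$. The variable $\psi_A$ has mean zero and is supported on one cell, so the bound on (3) gives $\sum_{c_A}|\mathbb E[\psi_Ay^a]|\le4\theta_4$. Expressing cumulants through moments and using (5), we obtain

$$\sum_{c_A}|\kappa(\psi_A,g[a])|\lesssim\theta_4.$$

Moreover, the coefficients of $\mathcal D'_{\phi_A}$ and $\mathcal D'_{\mathbb 1_{c_A}}$ are $O(\mathbb P(c_A))$. We may therefore replace each $\mathcal D'_{\phi_A}$ in (9) by $m_A\mathcal D'_{\mathbb 1_{c_A}}$, one block at a time, at a total cost $O(\theta_4)$.

This proves (7) with $\mathbb E[\sigma^b|c]$ replaced by a number $m_{c,b}$ that does not depend on $\Psi$. Taking $\Psi=1$ shows that $\sum_c\mathbb P(c)\,|m_{c,b}-\mathbb E[\sigma^b|c]|\lesssim\theta_4$, and (7) follows. □

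### A.2 Proof of Proposition 4.1

Let $F_1,\dots,F_k$ be the polynomial pieces of $f$, with repetitions if necessary, and put

$$\Phi(g,s)=\prod_{i=1}^k(g-F_i(s)).$$

This polynomial has total degree at most $d$ and coefficients $O(1)$. It vanishes almost surely at the random pair $(g,s)$, while $\partial_g^k\Phi=k!$.

**Step 1: almost all blocks have the same direction.** The *basic variables* of a block $A$ are $h_A$ and the centered inputs $x_i-\mathbb Ex_i$ for $i\in A$. The *direction* of a basic variable $\phi$ is the vector $(\operatorname{Cov}(g,\phi),\operatorname{Cov}(s,\phi))$. Two basic variables, from the same block or from different blocks, form a *skew pair* if the determinant of their directions is at least $\theta_3$ in absolute value.

Choose a maximal family of skew pairs in which no two pairs use a common block. We claim that it has fewer than $d$ pairs.

Suppose otherwise, and take $\mathbf Z=(g,s)$. Each pair has two linear combinations, with coefficients $O(1/\theta_3)$, whose operators are

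$$\partial_g+\text{higher-order terms}\qquad\text{and}\qquad\partial_s+\text{higher-order terms}.$$

Let $M_m$ be the largest value of $|\mathbb E\,\partial_g^a\partial_s^b\Phi|$ with $a+b=m$. Given $a,b$ with $1\le m=a+b\le d$, take the first combination from $a$ pairs and the second from $b$ other pairs. The product of these $m$ variables with $\Phi(g,s)$ is zero. Lemma A.2 and (6) therefore give

$$M_m\lesssim\theta_3^{-d}(\theta_4+M_{m+1}+\cdots+M_d).$$

Downward induction yields $M_k\lesssim\theta_3^{-d^2}\theta_4$. This contradicts $M_k\ge k!$ and proves the claim.

Let $T_0$ be the set of blocks used by the family, so that $|T_0|<2d$. There is no skew pair outside $T_0$.

**Step 2: choice of $T$ and $\lambda$.** Call a block $A\notin T_0$ *active* if $\operatorname{Var}h_A\ge\theta_1$. Note that $\operatorname{Var}h_A=\operatorname{Cov}(g,h_A)$. If there are at least $k$ active blocks, fix one of them, $A^*$, and put $\nu=\operatorname{Cov}(s,h_{A^*})/\operatorname{Var}h_{A^*}$. Every basic variable $\phi$ outside $T_0$ then satisfies

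$$|\operatorname{Cov}(s,\phi)-\nu\operatorname{Cov}(g,\phi)|\le\theta_3/\theta_1.\tag{10}$$

We distinguish three cases, each with its own error level $\eta$.

| Case | Condition | $T$ | $\lambda$ | $\eta$ |
|---|---|---|---|---|
| 1 | Fewer than $k$ active blocks | $T_0$ and the active blocks | $0$ | $\theta_1^{1/2}$ |
| 2 | At least $k$, and $\lvert\nu\rvert\le\theta_1$ | $T_0$ | $0$ | $\theta_1^{1/2}$ |
| 3 | At least $k$, and $\lvert\nu\rvert>\theta_1$ | $T_0$ | $1/\nu$ | $\theta_3^{1/3}$ |

We claim that in each case

$$|\operatorname{Cov}(g-\lambda t,t^b)|\lesssim\eta\qquad(b\le d).\tag{11}$$

In Case 2, (10) gives $|\operatorname{Cov}(s,t)|\lesssim\theta_1$. Since $|\operatorname{Cov}(\sigma,t)|\le2\theta_5$, we get $\operatorname{Var}t\lesssim\theta_1$, which implies (11).

For the other cases, let $w_A=h_A-\lambda(s_A-\mathbb Es_A)$ for $A\notin T$. Let $\phi$ be a basic variable of $A$ or a monomial on $A$ of degree at most $d$. The bound on (3) gives $\operatorname{Cov}(g,\phi)=\operatorname{Cov}(h_A,\phi)+O(\theta_4)$. The covariance of $\phi$ with any input of another block is $O(\theta_4)$. Hence

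$$\operatorname{Cov}(g-\lambda s,\phi)\ \text{ and }\ \operatorname{Cov}(g-\lambda t,\phi)\ \text{ both equal }\ \operatorname{Cov}(w_A,\phi)+O(\theta_4/\theta_1).\tag{12}$$

In Case 1, $\operatorname{Var}w_A<\theta_1$ because $A$ is not active. In Case 3, (10) gives $|\operatorname{Cov}(g-\lambda s,\phi)|\le\theta_3/\theta_1^2$ for basic $\phi$. The variable $w_A$ is a combination of basic variables with total absolute coefficient at most $2/\theta_1$, so (12) gives $\operatorname{Var}w_A\lesssim\theta_3/\theta_1^3$. In both cases, (12) now shows that $|\operatorname{Cov}(g-\lambda t,\mathbf x^\alpha)|\lesssim\eta$ for every monomial on $A$ of degree at most $d$.

For $1\le m\le d$, expand the last $m$ arguments of $\kappa(g-\lambda t,t[m])$ into inputs. A term whose inputs involve several blocks is $O(\theta_5/\theta_1)$. A term whose inputs lie in one block is a bounded combination of the covariances just estimated. Thus $|\kappa(g-\lambda t,t[m])|\lesssim\eta$, and (1) gives (11).

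**Step 3: the residual is almost orthogonal to polynomials.** Define

$$R=g-\lambda t-\sum_{A\in T}h_A-\mathbb E(g-\lambda t).$$

Our goal is $\mathbb ER^2\le\theta_0^2$. On a joint cell $c$, we have $R=R_c(\sigma,t)$, where $R_c(z,t)=f(z+t)-\lambda t-\beta_c$ for a constant $|\beta_c|\lesssim1+|\lambda|$.

For $b\le2d$ and $b'\le d$, we claim that

$$\sum_c\big|\mathbb E[\mathbb 1_cR\,\sigma^bt^{b'}]\big|\lesssim\eta.\tag{13}$$

By (7), it suffices to treat $b=0$. By (8), we may then replace each expectation by $\pi_c\operatorname{Cov}(g-\lambda t,t^{b'})$. The two replacements cost $O(\theta_4/\theta_1)$ in total, so (13) follows from (11).

**Step 4: Cases 1 and 2.** Here $\lambda=0$, so $R=f(s)-\beta_c$ on the cell $c$. Apply Lemma A.1 to this function of $s=\sigma+t$ on every cell. By (13), we get $\mathbb E|R|^{d+1}\lesssim\theta_1^{1/2}$. Jensen's inequality gives $\mathbb ER^2\le\theta_0^2$.

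**Step 5: in Case 3, $\sigma$ has few values on most cells.** Call a joint cell *concentrated* if there are at most $d$ points in the range of $\sigma$ such that, with conditional probability at least $1-\theta_3$, $\sigma$ is within $\theta_3$ of one of them. Let $\mathcal S$ be the union of the other cells.

Given the cell, draw independent copies $\sigma_0,\dots,\sigma_d$ of $\sigma$, independently of $(g,t)$. Expand $\Phi(g,t+\sigma)^2=0$ in powers of $\sigma$ and apply (7). This gives

$$\mathbb E\,\Phi(g,t+\sigma_i)^2\lesssim\theta_4.$$

On a cell in $\mathcal S$, each new copy is farther than $\theta_3$ from all previous copies with probability at least $\theta_3$. So all the copies are $\theta_3$-separated with probability at least $\theta_3^d$. When they are, Lagrange interpolation in the second argument of $\Phi$ gives $|\Phi(g,0)|\lesssim\theta_3^{-d}\sum_i|\Phi(g,t+\sigma_i)|$. Therefore

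$$\mathbb E\big[\mathbb 1_{\mathcal S}|\Phi(g,0)|\big]\lesssim\theta_3^{-2d}\theta_4^{1/2}.\tag{14}$$

Let $A_1,\dots,A_k$ be active blocks. They lie outside $T$. Apply Lemma A.2 to $\Phi(g,0)$, with the cell indicators of the blocks in $T$ and with $h_{A_1},\dots,h_{A_k}$. The polynomial $\Phi(g,0)$ is monic of degree $k$, and the operators of the $h_{A_i}$ have no constant term. Summing over the cells in $\mathcal S$, we obtain

$$\mathbb E\Big[\mathbb 1_{\mathcal S}\Phi(g,0)\prod_{i=1}^kh_{A_i}\Big]=k!\prod_{i=1}^k\operatorname{Var}h_{A_i}\sum_{c\subseteq\mathcal S}\pi_c+O(\theta_4).$$

By (8) with $\Psi=1$, the last sum is $\mathbb P(\mathcal S)+O(\theta_4)$. Comparing with (14) gives $\theta_1^k\,\mathbb P(\mathcal S)\lesssim\theta_3^{-2d}\theta_4^{1/2}$. Hence $\mathbb P(\mathcal S)\le\theta_3$.

**Step 6: conclusion in Case 3.** Fix a concentrated cell with points $z_1,\dots,z_m$, where $m\le d$. Let $\bar\sigma$ be the point nearest to $\sigma$, so that $\mathbb E[|\sigma-\bar\sigma|\mid c]\le3\theta_3$.

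Let $P_i$ be the polynomial of Lemma A.1 for $t\mapsto R_c(z_i,t)$, with a common $\Lambda=O(1/\theta_1)$. Put

$$W_i(z)=\prod_{l:\,|z_l-z_i|>\theta_2}\Big(\frac{z-z_l}{z_i-z_l}\Big)^2,\qquad Q_c(z,t)=\sum_iW_i(z)P_i(t).$$

The polynomial $Q_c$ has coefficients $O(\theta_2^{-2d})$. Its degree is at most $2d$ in $z$ and at most $d$ in $t$.

We have $W_i(z_i)=1$, and $W_i(z_l)=0$ if $|z_l-z_i|>\theta_2$. If $|z_l-z_i|\le\theta_2$, then $0\le W_i(z_l)\le4^d$, and the Lipschitz bound on $f$ gives $R_c(z_l,t)P_i(t)\ge-O(\theta_2)$. Consequently,

$$R_c(\bar\sigma,t)\,Q_c(\bar\sigma,t)\ge\Lambda^{-d}|R_c(\bar\sigma,t)|^{d+1}-O(\theta_2).$$

Replacing $\bar\sigma$ by $\sigma$ changes each side by $O(\Lambda\theta_2^{-2d}|\sigma-\bar\sigma|)$. Take expectations, sum over the concentrated cells, and apply (13). Adding the contribution of $\mathcal S$, we find

$$\mathbb E|R|^{d+1}\lesssim\Lambda^d\big(\theta_2+\theta_2^{-2d}(\eta+\Lambda\theta_3)\big)+\Lambda^{d+1}\theta_3\lesssim\theta_1^{-d}\theta_2.$$

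Jensen's inequality again gives $\mathbb ER^2\le\theta_0^2$. □

### A.3 Proof of Theorem 2.2

Work on the event of Proposition 3.1. The bound on (3), with $a=1$ and the constant monomial, gives $\mathbb E|h_A+\mathbb Ey-q_{A,1}|\le2\theta_4$.

Sum the approximations of Proposition 4.1 over the groups, and replace each $h_A$ by $q_{A,1}-\mathbb Ey$. The result is a linear combination of the features of Step 3 at $L^2$ distance $O(r\theta_0)$ from $\mathbb E[y|\mathbf x]$. Its coefficients have $\ell_1$ norm $O(r/\theta_1)\le\theta_1^{-2}$, so it is feasible.

Step 3 minimizes an estimate of the convex quadratic $\mathbb E\hat g^2-2\mathbb E[y\hat g]$. Its entries are sums of at most $N^2$ of the moments already estimated. The estimate is therefore accurate within $O(\theta_1^{-4}\theta_5)$ on the feasible set, and the output has squared error $O(r^2\theta_0^2)$. After undoing the normalization, this is at most $\varepsilon$. Every nonconstant feature depends on one block, so the output has the required form. □

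### A.4 Tightness of the conditions

*Proof of Proposition 2.4.* We use the parity argument of Kearns (1998). Let $\mathbf u$ be a vector of uniform signs, and let the label be $\chi_S(\mathbf u)=\prod_{i\in S}u_i$ for one of $M$ possible sets $S$.

A query bounded by one has the form $\psi_0(\mathbf u)+\psi_1(\mathbf u)\chi_S(\mathbf u)$ with $|\psi_1|\le1$. By Parseval's identity, the answer $\mathbb E\psi_0$ is valid for all but $\tau^{-2}$ sets $S$. Any output is within $L^2$ distance $1/2$ of at most one parity. Fixing the algorithm's random choices and averaging over $S$ shows that at least $\tau^2(M/2-1)$ queries are needed. It remains to embed this problem in each setting.

1. For $|S|=d$, the parity is a function of the average of the inputs in $S$, which takes $d+1$ values. Interpolate these values by $k$ consecutive polynomials of degree $e$.

2. For a nonempty proper subset $S$ of $[p]$, let $y=\frac1p\sum_ix_i+\frac1{2p}\chi_S(\mathbf x)$. This is a function of the average over $S$ plus a linear function of the average over its complement. Raising one input in $S$ increases $y$ by $1/p$ or $3/p$, so linear interpolation gives an increasing transfer function with slope at most $3/2$. The linear term does not depend on $S$, so learning $y$ within $\varepsilon=1/(16p^2)$ amounts to learning $\chi_S$ within distance $1/2$.

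3. Let $\mathbf x$ consist of $m$ copies of $\mathbf u\in\{-1,1\}^m$, so that $p=m^2$. For nonempty $S$, the parity is a piecewise linear function of the average over $S$. It is therefore a sum of at most $m$ affine or hinge functions with coefficients $O(m)$. Evaluate each of them on its own copy of $\mathbf u$. □

Finally, suppose that one group could carry three derived covariates. Let $\|\mathbf a\|_1,\|\mathbf b\|_1\le1$, and suppose that $\alpha=\mathbf a^T\mathbf u$ and $\beta=\mathbf b^T\mathbf u$ have absolute value at least $\gamma$ almost surely. The inputs $(\mathbf u,\mathbf u,\mathbf u\otimes\mathbf u)$ provide $\alpha$, $\beta$ and $\alpha\beta$ on disjoint supports, and

$$4\cdot\mathbb 1\{\alpha>0,\beta>0\}=1+\operatorname{sgn}\alpha+\operatorname{sgn}\beta+\operatorname{sgn}(\alpha\beta).$$

Each sign agrees with a three-piece linear spline of slope $\gamma^{-2}$. An extension of Theorem 2.2 would thus learn intersections of two halfspaces under any distribution in time polynomial in the dimension and $1/\gamma$. We know of no such algorithm; the bound of Klivans and Servedio (2008) is quasi-polynomial in the inverse margin.

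## APPENDIX B: PROOF OF THEOREM 2.3

Proposition 3.1 does not use the spline structure, so we only need a substitute for Proposition 4.1. Fix a group and keep the notation $f,s,g$. For a set $S$ of inputs, let $\Delta_S$ denote the difference caused by replacing these inputs with independent copies.

*Pairs of inputs.* Let $i$ and $l$ lie in different blocks, and put $u=s-v_ix_i-v_lx_l$. For fixed values of $x_i,x_l$ and their copies, $\Delta_i\Delta_lg$ is a function of $u$ with at most $d$ sign changes. Lemma A.1 gives

$$\mathbb E|\Delta_i\Delta_lg|^{d+1}\lesssim\sum_{b\le d}\mathbb E|\Delta_i\Delta_lK_b|,\qquad K_b=\mathbb E[gu^b\mid x_i,x_l].$$

The function $K_b$ is $O(1)$-Lipschitz, so averaging it over pairs of bins changes it by $O(\theta_4)$. Hence

$$\mathbb E|\Delta_i\Delta_lK_b|\lesssim\theta_4+\sum_{\phi,\psi}|\mathbb E[gu^b\phi\psi]|,$$

where $\phi$ and $\psi$ range over the centered bin indicators of $x_i$ and $x_l$.

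The variables $u,\phi,\psi$ are independent. So in every nonzero term of (1), both $\phi$ and $\psi$ lie in the same cumulant as $g$, and that cumulant expands into crossing cumulants. Each summand is thus $O(\theta_5)$, and $\mathbb E|\Delta_i\Delta_lg|\lesssim\theta_4^{1/(d+1)}$.

*One block.* Let $A$ be a block and $B=G_j\setminus A$. The inputs with $|v_i|<\theta_2$ contribute variance at most $\theta_2$ to $s$, and there are at most $1/\theta_2$ other inputs. Resampling those one at a time gives

$$\mathbb E|\Delta_A\Delta_Bg|\lesssim\theta_2^{1/2}+\theta_2^{-2}\theta_4^{1/(d+1)}\lesssim\theta_2^{1/2}.\tag{15}$$

Thus $g$ is within $O(\theta_2^{1/2})$ in $L^1$ of $\mathbb E[g\mid\mathbf x|_A]+\mathbb E[g\mid\mathbf x|_B]-\mathbb Eg$. Fixing a suitable value of $\mathbf x|_B$, we see that $\mathbb E[y\mid\mathbf x|_A]$ is within $O(\theta_2^{1/2})$ of $f(s_A+t_0)+\beta$ for some constants $t_0$ and $\beta$.

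On each cell of $A$, apply Lemma A.1 to $f(s_A+t_0)+\beta-q_{A,1}$ as a function of $s_A$. The bound on (3) then gives

$$\mathbb E\big|\mathbb E[y\mid\mathbf x|_A]-q_{A,1}\big|\lesssim\theta_2^{1/(2d+2)}.\tag{16}$$

*All blocks.* At most $1/\theta_1$ blocks satisfy $\|\mathbf v_j|_A\|_1\ge\theta_1$. Split them off one at a time using (15), whose bound is preserved under conditional expectations, and approximate each of them using (16). The total error is $O(\theta_1^{-1}\theta_2^{1/(2d+2)})$ in $L^1$ and $O(1/\theta_1)$ pointwise, so its mean square is $O(\theta_1)$.

What remains is the conditional mean of $g$ given the other blocks. It is an $O(1)$-Lipschitz function of their weighted sum, which has variance at most $\theta_1$. So $g$ is within $O(\theta_1^{1/2})$ in $L^2$ of a constant plus a sum of at most $1/\theta_1$ features $q_{A,1}$. The argument of Appendix A.3 completes the proof of learnability.

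*The shape classes.* Second differences of a convex or concave function have constant sign, and such a function crosses any level at most twice. Next, let $w$ be unimodal and $b>0$. Then $w(u+b)-w(u)$ is first nonnegative, then nonincreasing, and then nonpositive. If $f$ is increasing with unimodal derivative, applying this to $w=f'$ shows that $f(u+a)-f(u)$ is unimodal for $a>0$. Applying it once more shows that each second difference has at most one sign change. Negative steps and decreasing functions follow by symmetry. □

## REFERENCES

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields*, 72:289–303.

Bogdanov, A. and Wang, B. (2020). Learning and testing variable partitions. In *Innovations in Theoretical Computer Science*. arXiv:2003.12990.

Cardoso, J.-F. (1998). Multidimensional independent component analysis. In *IEEE International Conference on Acoustics, Speech and Signal Processing*.

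Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Fawzi, A., Fiot, J.-B., Chen, B., Sinn, M., and Frossard, P. (2016). Structured dimensionality reduction for additive model regression. *IEEE Transactions on Knowledge and Data Engineering*.

Goel, S., Kanade, V., Klivans, A., and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. In *Conference on Learning Theory*.

Golea, M., Marchand, M., and Hancock, T. R. (1992). On learning μ-perceptron networks with binary weights. In *Advances in Neural Information Processing Systems*, pages 591–598.

Hancock, T. R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning*, 16:161–183.

Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*.

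Janzamin, M., Sedghi, H., and Anandkumar, A. (2015). Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

Jung, C., Lee, C., Pai, M., Roth, A., and Vohra, R. (2021). Moment multicalibration for uncertainty estimation. In *Conference on Learning Theory*.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems*.

Kalai, A. (2004). Learning monotonic linear functions. In *Conference on Learning Theory*.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Conference on Learning Theory*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

Klivans, A. and Servedio, R. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1):35–48.

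McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Oko, K., Song, Y., Suzuki, T., and Wu, D. (2024). Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12):1945–1959.

Wang, T., Xu, P., and Zhu, L. (2015). Variable selection and estimation for semi-parametric multiple-index models. arXiv:1504.02654.

Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
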